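# The Variational Method of Moments Has Gaussian Tails under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel variational method of moments (VMM) is designed to imitate the infeasible estimator that knows the optimal instruments. We show that with heavy-tailed residuals it is far more reliable than that estimator. Let $N$ be its effective number of moments. With only $q>2$ moments on the residual, unmodified two-step VMM has the tail exponent of the efficient Gaussian law at every error level $e^{-t}$ with $1\ll t\ll N\log n$. The infeasible estimator can fail once $t\gg\log n$. Both the exponent and the threshold $N\log n$ are sharp. With two moments and a small-ball condition, continuously updated VMM withstands a constant fraction of adversarial outliers.

## 1 Introduction

Many causal parameters are defined as the unique $\theta_0\in\Theta$ satisfying
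$$\mathbb E[\rho(X;\theta_0)\mid Z]=0,\tag{1}$$
where $Z$ is a component of the observation $X\in\mathcal X$ and $\rho$ takes values in $\mathbb R^m$.

**Example 1.** In instrumental variable regression, $\rho(X;\theta)=Y-g(T;\theta)$. The treatment $T$ is often bounded, while an outcome such as income or medical spending has few finite moments.

The benchmark for (1) is the *oracle*, which solves the sample moment equations formed with the true optimal instruments (Chamberlain, 1987). Bennett and Kallus (2020) introduced kernel VMM and showed that, for bounded residuals, it has the oracle's limit law. Its weights are computed from the same residuals that they multiply, a feature usually regarded as a source of bias (Altonji and Segal, 1996).

We ask what this feature does to the *tails* of the estimator. The oracle is driven by a sample mean. Under polynomially decaying tails, its Gaussian approximation at error level $e^{-t}$ therefore holds only for $t=O(\log n)$ (Nagaev, 1979). Does VMM inherit this defect?

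It does not. One extreme residual can ruin the oracle, whereas VMM withstands a number proportional to $N$, and each costs a power of $n$ in probability. The Gaussian range is thus multiplied by $N$, which can be nearly $\sqrt n$. To our knowledge, no estimator for the general problem (1) was previously known to attain the efficient constant in these ranges under heavy tails.

Section 2 defines the estimators. Section 3 gives the tail theory and its sharpness, and Section 4 treats continuous updating under weaker assumptions. Section 5 discusses related work. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for Euclidean and matrix norms, $\rho_\theta=\rho(X;\theta)$, $\epsilon=\rho_{\theta_0}$, and $D_\theta$ for the Jacobian of $\rho_\theta$. Let
$$V=\mathbb E[\epsilon\epsilon^\top\mid Z],\quad G=\mathbb E[D_{\theta_0}\mid Z],\quad F=V^{-1}G,\quad \Omega=\mathbb E[G^\top V^{-1}G].$$
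Thus $F$ is the optimal instrument and $\Omega^{-1}$ is the efficient covariance. Positive constants $c,C$ may depend on the model, the distribution and the kernel, and may change between lines.

## 2 Kernel VMM

Let $X_1,\dots,X_n$ be independent with law $P$. An adversary may inspect this clean sample and replace at most $s$ points by arbitrary points of $\mathcal X$. The usual setting is $s=0$. We write $\mathbb E_n$ for the average over the observed sample. For the clean sample we write $\mathbb P_I\,g=n^{-1}\sum_{i\in I}g(X_i)$ and $\mathbb P_n=\mathbb P_{\{1,\dots,n\}}$.

Let $\mathcal F$ be the direct sum of $m$ copies of a reproducing kernel Hilbert space, with norm $\|\cdot\|$. For $\alpha=\alpha_n>0$ put
$$A_\theta(f,g)=\mathbb E_n[(f^\top\rho_\theta)(g^\top\rho_\theta)]+\alpha\langle f,g\rangle,\qquad A_\theta(f)=A_\theta(f,f).$$
After rescaling the critic $f$ by two, the objective of Bennett and Kallus is
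$$J(\theta;\tilde\theta)=\sup_{f\in\mathcal F}\big\{2\mathbb E_n[f^\top\rho_\theta]-A_{\tilde\theta}(f)\big\}=\sup_{f\ne0}\frac{\mathbb E_n[f^\top\rho_\theta]^2}{A_{\tilde\theta}(f)}.\tag{2}$$
Starting from a fixed $\theta^{(0)}$, the *$k$-step* estimate $\theta^{(k)}$ minimizes $J(\cdot\,;\theta^{(k-1)})$ over $\Theta$. The *continuously updated* estimate, suggested in their conclusion, minimizes $J(\theta;\theta)$. Given an estimate $\hat\theta$, their estimate of $\Omega$ is the symmetric matrix with
$$v^\top\Omega_nv=\sup_{f\neq0}\,\mathbb E_n[f^\top D_{\hat\theta}v]^2/A_{\hat\theta}(f).$$

The variational form suggests why these estimators are robust. At $\theta=\tilde\theta$, each observation contributes a term $2x-x^2\le1$, however large its residual. The critic's response to a huge residual is to nearly vanish at that point. What matters is how many such zeros it can afford while still approximating $F$. Lemma 2 shows that it can afford a small multiple of the following number.

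**Assumption 1 (Kernel).** The instrument space is $[0,1]^d$, and one of the following holds.

- (a) The kernel is Matérn, with norm equivalent to that of the Sobolev space $H^\nu$, $\nu>d/2$. Set $M=\lfloor\alpha^{-1/(2\nu)}\rfloor$.
- (b) The kernel is Gaussian with fixed bandwidth. Let $M$ be the largest integer with $4dM\log M\le\log(1/\alpha)$.

The *effective number of moments* is $N=M^d$. Set $\bar N=N$ in case (a) and $\bar N=N^2$ in case (b).

## 3 Gaussian Tails

### 3.1 Expansion with Exponential Probability

Our first condition on the model is used throughout.

**Assumption 2 (Regularity).** The density of $Z$ is bounded above and away from zero. The set $\Theta\subset\mathbb R^b$ is compact and convex, with $\theta_0$ in its interior. Each $\rho(x;\cdot)$ is continuously differentiable. The envelope $W=|\epsilon|+\sup_\theta|D_\theta|$ satisfies $\mathbb E[W^2\mid Z]\le C$. Finally, $V\succeq c\,\mathrm{Id}$ and $\Omega\succ0$.

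The next condition allows heavy-tailed outcomes in Example 1.

**Assumption 3 (Heavy-Tailed Residuals).**

- (i) $\mathbb E[|\epsilon|^q\mid Z]\le C$ for some $q\in(2,4]$.
- (ii) $D_\theta(x)$ is bounded and Lipschitz in $\theta$, uniformly over $x\in\mathcal X$.
- (iii) $\mathbb E[\rho_{\theta^{(0)}}\rho_{\theta^{(0)}}^\top\mid Z]\succeq c\,\mathrm{Id}$.
- (iv) $F$ extends to a $C^p$ function on $\mathbb R^d$ for an integer $p>d/2$.
- (v) $\alpha_n\to0$ and $\bar N\le n^{1-2/q-\eta}$ for some $\eta>0$.

Condition (v) covers every polynomially decaying $\alpha_n$ for the Gaussian kernel. With a Matérn kernel and four moments, it allows $N=n^{1/2-\eta}$.

Define the truncated oracle term
$$L_n=-\Omega^{-1}\mathbb P_n\big[F^\top\epsilon\,\mathbf 1\{W\le\tau\}\big],\qquad\tau=n^{1/q+\eta/4}.$$
The estimators themselves perform no truncation.

**Theorem 1 (Expansion).** Let Assumptions 1–3 hold. Let $\hat\theta$ be a $k$-step estimate with $k\ge2$, or the continuously updated estimate. There are constants $c,C$ and a sequence $\kappa_n\to0$ with the following property. For large $n$, $1\le t\le cN\log n$ and $s\le cN$, with probability at least $1-Ce^{-t}$, whatever the adversary does,
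$$|\hat\theta-\theta_0-L_n|\le Cr\delta\qquad\text{and}\qquad|\Omega_n-\Omega|\le C\delta,$$
where
$$r^2=\frac{N+t}{n},\qquad\delta^2=\frac{s+t/\log n+\kappa_n}{N}.$$

### 3.2 Efficiency in the Tails

Fix $\beta\ne0$ and $x>0$, and let $\sigma_\beta^2=\beta^\top\Omega^{-1}\beta$.

**Theorem 2 (Efficient Gaussian Tails).** In the setting of Theorem 1, let $t=t_n\to\infty$ with $t=o(N\log n)$ and $s=o(\min(t,N))$. Then
$$\frac1t\log\Pr\Big(\beta^\top(\hat\theta-\theta_0)>x\sqrt{t/n}\Big)\longrightarrow-\frac{x^2}{2\sigma_\beta^2}.\tag{3}$$
The Wald interval based on $\Omega_n$ with nominal error $e^{-t}$ has actual error $e^{-t(1+o(1))}$. Moreover, if $s=0$, then $\sqrt n(\hat\theta-\theta_0)$ converges to $\mathcal N(0,\Omega^{-1})$ in distribution and with all moments.

A single choice of $\alpha_n$ serves all these confidence levels. All moments of the estimation error converge even if the residual has no third moment.

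The constant in (3) is optimal, by the classical argument of Bahadur (1960). Call an estimator $\check\theta$ *locally consistent* if $\check\theta-\theta_n=o_p(\sqrt{t/n})$ under every sequence of laws $Q_n$ that satisfy (1) at $\theta_n$ and have $|\theta_n-\theta_0|+\|dQ_n/dP-1\|_\infty=O(\sqrt{t/n})$.

**Lemma 1.** Under the conditions of Theorem 2 with $s=0$, VMM is locally consistent. For any locally consistent estimator, the limit inferior of the left side of (3) is at least $-x^2/(2\sigma_\beta^2)$.

### 3.3 Sharpness of the Range

**Example 2.** Let $\rho=Y-\theta$ and $\Theta=[-1,1]$. Let $Z$ be uniform, and let $Y$ be an independent Student variable with five degrees of freedom, scaled to unit variance. Then $\theta_0=0$, and Assumptions 2 and 3(i)–(iv) hold with $q=4$.

Here the oracle, the maximum moment restriction estimator (the limit $\alpha\to\infty$) and unweighted sieve minimum distance all have the form $\sum_iw_i(Z_1,\dots,Z_n)Y_i$ with $\sum_iw_i=1$, clipped to $\Theta$. Some weight is at least $1/n$. By symmetry, the sum exceeds $1$ with probability at least $\frac12\Pr(Y>n)\ge cn^{-5}$. For these estimators the limit in (3) is therefore zero whenever $\log n\ll t\ll n$.

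For VMM the same collapse occurs, but only at $N\log n$.

**Theorem 3 (Sharp Threshold).** In Example 2, let Assumptions 1 and 3(v) hold, let $s=0$, and fix $k\ge2$. If $t\to\infty$ and $t=o(n)$, then
$$\frac1t\log\Pr\big(\theta^{(k)}>x\sqrt{t/n}\big)\longrightarrow\begin{cases}-x^2/2&\text{if }t/(N\log n)\to0,\\[2pt]0&\text{if }t/(N\log n)\to\infty.\end{cases}$$

Beyond the threshold, then, no sub-Gaussian bound holds with any constant.

## 4 Continuous Updating under Two Moments

Without a bound on the Jacobian, one outlier can defeat $k$-step VMM. Take $\rho=Y-\theta T$, insert one point $(T,Y)=(H,\theta^{(0)}H)$, and let $H\to\infty$ with the other data fixed. We always have $J(\theta^{(k)};\theta^{(k-1)})\le J(\theta^{(k-1)};\theta^{(k-1)})\le1$. Testing (2) with a fixed critic that is nonzero at the inserted point shows, inductively, that this point's residual stays bounded at each step. Hence $\theta^{(k)}=\theta^{(0)}+O(1/H)$.

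Continuous updating has no such weakness.

**Theorem 4 (Finite Variance and Arbitrary Outliers).** Let Assumptions 1(a) and 2 hold. Suppose that, for some $c_0>0$ and every $a\in\mathbb R^m$,
$$\Pr(|a^\top\epsilon|\ge c_0|a|\mid Z)\ge c_0.$$
There are constants $c,C$ such that, if $C\le N\le cn$ and $s\le cN$, the continuously updated estimate satisfies
$$|\hat\theta-\theta_0|\le C\sqrt{N/n}$$
with probability at least $1-Ce^{-cN}$, whatever the adversary does.

Taking $N$ to be a large multiple of $1+s+t$ gives error $O(\sqrt{(1+s+t)/n})$ with probability $1-e^{-t}$, for $s+t$ up to a constant fraction of $n$. This is the rate known to be minimax optimal for estimating a mean with finite variance (Lugosi and Mendelson, 2021). The theorem concerns the global minimizer and makes no computational claim.

## 5 Related Work

**Self-normalized weighting.** The closest earlier work is Minsker and Ndaoud (2021), who estimate a scalar mean by weighting block means with inverse powers of their sample standard deviations. With power two, this is essentially optimally weighted GMM with block indicators as instruments. They prove efficiency, robustness to outliers independent of the sample, and sub-Gaussian bounds with unspecified constants. One of their failure exponents is of the order of the number of blocks times a logarithm. The idea that such weights combine robustness with efficiency is theirs. We treat nonlinear conditional models and kernel critics, which have no independent blocks, and we obtain the exact constant and the sharp range. Earlier, Qu and Song (2004) found a redescending property of quadratic inference functions.

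**Sharp constants.** Otsu (2011) derived moderate deviations for GMM with a fixed number of moments under exponential integrability. For heavy-tailed means, sharp constants are attained by specially designed estimators (Catoni, 2012; Lee and Valiant, 2022). Theorem 2 attains Chamberlain's constant with an existing estimator.

**Robust GMM.** Ronchetti and Trojani (2001), Rohatgi and Syrgkanis (2021), and Zhang and Singer (2026) robustify finitely many moments by bounding, filtering or reweighting them. Rohatgi and Syrgkanis obtain error of order $\sqrt{s/n}$ in polynomial time when the Jacobian is stable over the search region. Theorem 4 instead uses global identification by (1) and needs no robustification step.

## 6 Conclusion

The weighting term of VMM was introduced for efficiency, but it also makes the estimator robust, and $\alpha_n$ sets how robust. Our results assume more smoothness in $\theta$ than Bennett and Kallus do, as well as a regular density for $Z$. Nonsmooth residuals, neural critics, and the tail exponent at $t\asymp N\log n$ remain open.

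## References

- Altonji, J. and Segal, L. (1996). Small-sample bias in GMM estimation of covariance structures. *J. Bus. Econ. Statist.*
- Bahadur, R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā.*
- Bennett, A. and Kallus, N. (2020). The variational method of moments. arXiv:2012.09422.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford.
- Catala, P., Hockmann, M., Kunis, S. and Wageringel, M. (2024). Approximation and interpolation of singular measures by trigonometric polynomials. *Constr. Approx.*
- Catoni, O. (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*
- Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint.
- Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics.*
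- Lee, J. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS 2021.*
- Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*
- Minsker, S. and Ndaoud, M. (2021). Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. *Electron. J. Statist.*
- Nagaev, S. (1979). Large deviations of sums of independent random variables. *Ann. Probab.*
- Otsu, T. (2011). Moderate deviations of generalized method of moments and empirical likelihood estimators. Cowles Discussion Paper 1785.
- Qu, A. and Song, P. (2004). Assessing robustness of generalised estimating equations and quadratic inference functions. *Biometrika.*
- Rohatgi, D. and Syrgkanis, V. (2021). Robust generalized method of moments: a finite sample viewpoint. arXiv:2110.03070.
- Ronchetti, E. and Trojani, F. (2001). Robust inference with GMM estimators. *J. Econometrics.*
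- Zhang, L. and Singer, A. (2026). Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718.

## Appendix A: Technical Lemmas

We use four standard facts (Boucheron et al., 2013; Catoni and Giulini, 2017). Each of the first three holds with probability at least $1-e^{-t}$.

**(T1)** If $0\le Y\le B$, then $\mathbb P_nY\le2\mathbb EY+Bt/n$.

**(T2)** For a separable class of functions bounded by $B$, with variances at most $v$, the quantity $\Delta=\sup|(\mathbb P_n-\mathbb E)g|$ satisfies $\Delta\le2\mathbb E\Delta+C\sqrt{vt/n}+CBt/n$. For a single function the first term may be omitted (Bernstein's inequality).

**(T3)** If $\mathbb Ee^{U(X,g)}\le1$ for all $g$ and $\pi$ is a fixed probability measure, then $\sum_i\int U(X_i,g)\,d\pi'(g)\le\mathrm{KL}(\pi',\pi)+t$ simultaneously for all probability measures $\pi'$.

**(T4)** For any event $\mathcal E$, $\log P^n(\mathcal E)\ge-(n\,\mathrm{KL}(Q,P)+\log2)/Q^n(\mathcal E)$.

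Assumptions 1 and 2 hold throughout. Define
$$\|f\|_\alpha^2=\mathbb E|f(Z)|^2+\alpha\|f\|^2,\qquad\ell(z)=\sup_{f\ne0}|f(z)|^2/\|f\|_\alpha^2.$$

**Lemma 2 (Critics with Prescribed Zeros).** As $\alpha\to0$:

1. $\mathbb E\ell(Z)\le CN$ and $\sup\ell\le C\bar N$.
2. For each fixed $\varphi\in C^p(\mathbb R^d;\mathbb R^m)$, with $p>d/2$ an integer, there is $u\in\mathcal F$ with $\|u\|_\infty\le C$ and $\mathbb E|u-\varphi|^2+\alpha\|u\|^2=o(1/N)$.
3. There is a class $\mathcal H$ of $[0,1]$-valued functions, lying in a linear space of dimension at most $CN$, with the following property. For every finite $S\subset[0,1]^d$, some $h\in\mathcal H$ equals $1$ on $S$ and satisfies $uh\in\mathcal F$ and $\mathbb Eh+\|uh\|_\alpha^2\le C|S|/N$, for $u$ as in part 2.

*Proof.* We use the signal polynomial from subspace methods in spectral estimation (see Catala et al., 2024). On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, consider the unit vectors $e(z)=N^{-1/2}(e^{\mathrm ij\cdot z})_{j\in\{0,\dots,M-1\}^d}$. Let $\Pi$ project onto the span of $\{e(z):z\in S\}$, and put $h_S=|\Pi e|^2$. This is a trigonometric polynomial of degree less than $M$ in each coordinate. It takes values in $[0,1]$, equals $1$ on $S$, and has average $\operatorname{rank}(\Pi)/N\le|S|/N$.

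*Matérn kernel.* Part 1 follows from Agmon's inequality $\|f\|_\infty\le C\|f\|_{L_2}^{1-d/(2\nu)}\|f\|^{d/(2\nu)}$.

For part 2, cut $\varphi$ off smoothly outside the cube, periodize it, and let $u$ be its Fourier sum of degree $M$. The series converges absolutely because $p>d/2$. Parseval's identity bounds the stated error by $CM^{-2\min(p,\nu)}=o(1/N)$.

For part 3 take $h=h_S$. The product $uh$ has degree at most $2M$, so $\alpha\|uh\|^2\le C\alpha M^{2\nu}\int_{\mathbb T^d}|uh|^2\le C|S|/N$.

*Gaussian kernel.* With bandwidth $\varsigma$ and $w(z)=e^{-|z|^2/(2\varsigma^2)}$, the functions $w(z)z^j/(\varsigma^{j_1+\dots+j_d}\sqrt{j!})$ form an orthonormal basis. In the expansion of $f$, the terms with $\max_ij_i>5dM$ have a sum bounded on the cube by
$$\|f\|\big(C^M/(5dM)!\big)^{1/2}\le\sqrt\alpha\,\|f\|.$$
The remaining terms equal $wR$ for a polynomial with $\|R\|_{L_2}\le C\|f\|_\alpha$. Hence $\ell\le C(1+\Lambda)$, where $\Lambda$ is the sum of squares of the orthonormal tensor Legendre polynomials of coordinate degree at most $5dM$. This sum has integral $(5dM+1)^d$ and maximum $(5dM+1)^{2d}$, which proves part 1.

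A polynomial $R$ of coordinate degree at most $2M$ that is bounded by $C$ on $[-1,1]^d$ has coefficients at most $C^M$, by Chebyshev expansion. Since $\alpha\le M^{-4dM}$, for large $M$,
$$\alpha\|wR\|^2\le\alpha\,C^M((2M)!)^d\le N^{-2}.\tag{4}$$
Jackson's theorem approximates $\varphi/w$ uniformly on $[-1,1]^d$ to within $CM^{-p}$ by a polynomial $R$ of degree $M$. Taking $u=wR$ proves part 2.

For part 3, let $S'$ be the preimage of $S$ under the coordinatewise cosine, so that $|S'|\le2^d|S|$. Average $h_{S'}$ over coordinate sign changes. The result is $h(\cos x_1,\dots,\cos x_d)$ for a polynomial $h$ of coordinate degree less than $M$. It takes values in $[0,1]$ on $[-1,1]^d$ and equals $1$ on $S$. A change of variables gives $\mathbb Eh\le C|S|/N$. Apply (4) to $Rh$, noting that $h=0$ if $S$ is empty. ∎

The next lemma adapts the Gaussian perturbation argument of Catoni and Giulini (2017) so that observations may be deleted.

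**Lemma 3 (Self-Normalization).** Let $\xi=\xi(X)\in\mathbb R^m$ satisfy $\mathbb E[|\xi|^2\mid Z]\le\sigma^2$. With probability at least $1-e^{-t}$, for all index sets $I$ and all $f\in\mathcal F$,
$$\big|\mathbb P_I[f^\top\xi]-\mathbb E[f^\top\xi]\big|^2\le\frac{4B_I}n\Big(\mathbb P_I[(f^\top\xi)^2]+\sigma^2\|f\|_\alpha^2\Big),$$
where $B_I=\sigma^{-2}(\mathbb P_I+\mathbb E)[\ell|\xi|^2]+t+n-|I|$.

*Proof.* First restrict to a finite-dimensional subspace of $(\mathcal F,\|\cdot\|_\alpha)$, and let $\pi_f=\mathcal N(f,(n\sigma^2)^{-1}\mathrm{Id})$ there. Then $\mathrm{KL}(\pi_f,\pi_0)=n\sigma^2\|f\|_\alpha^2/2$. Under $g\sim\pi_f$, the variable $g^\top\xi$ has mean $f^\top\xi$ and variance at most $\ell|\xi|^2/(n\sigma^2)$.

Let $\psi(x)=\log(1+x+x^2/2)$ and apply (T3) to
$$U=\psi(g^\top\xi)-\mathbb E[g^\top\xi]-\tfrac12\mathbb E[(g^\top\xi)^2].$$
Use $\psi(x)\ge x-x^2/2$ on $I$ and $\psi\ge-\log2$ off $I$. This gives, for all $I$ and $f$,
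$$\mathbb P_I[f^\top\xi]-\mathbb E[f^\top\xi]\le\mathbb P_I[(f^\top\xi)^2]+\sigma^2\|f\|_\alpha^2+B_I/n.$$
Replace $f$ by $\lambda f$ and optimize over $\lambda\in\mathbb R$. The resulting events decrease along increasing subspaces with dense union, so the claim extends to $\mathcal F$. ∎

From now on, given a level $\tau$, let $I$ be the set of uncorrupted indices with $W_i\le\tau$, and let $\bar s=n-|I|$. Let $h$ be the function that Lemma 2 assigns to the observed instruments with indices outside $I$.

**Lemma 4 (Identification).** There are constants $c_1,c,C$ with the following property. Suppose $\tau\ge1/c_1$, $1/c_1\le N\le c_1n$ and $1\le t\le n/\tau^2$. With probability at least $1-Ce^{-t}$, whenever $\bar s\le c_1N$,
$$c|\theta-\theta_0|\le J(\theta;\theta')^{1/2}+J(\theta_0;\theta'')^{1/2}\qquad\text{for all }\theta,\theta',\theta''\in\Theta.$$

*Proof.* Put $\bar D_\theta=\int_0^1D_{\theta_0+x(\theta-\theta_0)}\,dx$. Let $\mathcal K$ be the closure of the set of pairs $(\theta,v)$ with $\theta\neq\theta_0$ and $v=(\theta-\theta_0)/|\theta-\theta_0|$. For every pair in this compact set, $\mathbb E[\bar D_\theta v\mid Z]$ is nonzero in $L_2$. This follows from uniqueness in (1) if $\theta\ne\theta_0$, and from $\Omega\succ0$ otherwise.

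Each pair therefore admits a smooth $\varphi$ with $\mathbb E[\varphi^\top\bar D_\theta v]>0$. By dominated convergence, the infimum of $\varphi^\top\bar D_\theta v$ over a small neighborhood of the pair still has positive mean. A finite subcover gives functions $\varphi_j$ and infima $Y_j$ with $\mathbb EY_j\ge3c$ and $|Y_j|\le CW$. Let $u_j$ approximate $\varphi_j$ as in Lemma 2.

For small $c_1$, (T1) and (T2) give, with the stated probability,
$$\mathbb P_n[W^2\mathbf 1\{W\le\tau\}]\le C,\qquad\mathbb P_n[Y_j\mathbf 1\{W\le\tau\}]\ge3c-C/\tau\ge2c,$$
$$\mathbb P_n|u_j-\varphi_j|^2\le Cc_1,\qquad\sup_{h'\in\mathcal H}(\mathbb P_n-\mathbb E)h'\le C\sqrt{c_1}.$$
For the last bound, expansion in an $L_2(P)$-orthonormal basis shows that the expected supremum is at most $C\sqrt{N/n}$.

Given $\theta\neq\theta_0$, choose the corresponding $j$ and put $f=u_j(1-h)$. This critic vanishes at the observations outside $I$, so $\sup_{\theta'}A_{\theta'}(f)\le C$. Also $\mathbb P_I|f-\varphi_j|^2\le C\sqrt{c_1}$. By Cauchy–Schwarz,
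$$\frac{\mathbb E_n[f^\top(\rho_\theta-\epsilon)]}{|\theta-\theta_0|}=\mathbb P_I[f^\top\bar D_\theta v]\ge2c-C\sqrt{\bar s/n}-Cc_1^{1/4}\ge c$$
if $c_1$ is small. Now use the ratio form of (2). ∎

## Appendix B: Omitted Proofs

### Proof of Theorem 1

We intersect a bounded number of events, each failing with probability at most $Ce^{-t}$. Assumption 3(v) gives
$$\bar N\tau^2/n\le n^{-\eta/2},\qquad n\tau^{-q}\le n^{-\eta/2},\qquad\bar N^2/n\le n^{-2\eta}.\tag{5}$$
Let $v$ range over the coordinate vectors and their pairwise sums, and let $u$ approximate $Fv$ as in Lemma 2. Choose $\kappa_n\to0$ so that $\mathbb E|u-Fv|^2+\alpha\|u\|^2\le\kappa_n/N$ for all these $v$. Since $1/(N\log n)\le\delta^2\le C$, (5) gives $r=o(1)$ and $r\le C\delta$.

**Step 1: few large residuals.** At least $j$ of the $W_i$ exceed $\tau$ with probability at most $(Cn\tau^{-q})^j\le n^{-j\eta/3}$. We may therefore assume
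$$\bar s\le s+3t/(\eta\log n)\le CN\delta^2.$$
For small $c$ we also have $\bar s\le c_1N$, so Lemma 4 applies.

**Step 2: comparison of norms.** For bounded $\xi$, the functions $(f^\top\xi)^2$ with $\|f\|_\alpha\le1$ have suprema and variances at most $C\bar N$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\mathbb E\sup_{\|f\|_\alpha\le1}|(\mathbb P_n-\mathbb E)(f^\top\xi)^2|\le C\sqrt{\mathbb E\ell^2/n}\le C\sqrt{N\bar N/n}.\tag{6}$$
By (T2) and (5), the supremum is $o(1)$. Deleting or inserting $\bar s$ points changes it by at most $CN\bar N/n=o(1)$.

Apply this to the coordinate vectors and to $\xi=\rho_\theta\mathbf 1\{|\rho_\theta|\le K\}$ for $\theta\in\{\theta_0,\theta^{(0)}\}$. For a large constant $K$, the latter satisfies $\mathbb E[\xi\xi^\top\mid Z]\succeq c\,\mathrm{Id}$. For these two values of $\theta$ we obtain
$$c\,\mathbb E_n|f|^2\le\|f\|_\alpha^2\le CA_\theta(f).$$

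Define $\|f\|_A^2=A_{\theta_0}(f)$ and $\|f\|_I^2=\mathbb P_I[(f^\top\epsilon)^2]+\|f\|_\alpha^2$, so that $\|f\|_I\le C\|f\|_A$. Since $|\rho_\theta-\epsilon|\le C|\theta-\theta_0|$ on all of $\mathcal X$,
$$|A_\theta(f,g)-A_{\theta_0}(f,g)|\le C|\theta-\theta_0|\,\|f\|_A\|g\|_A,\tag{7}$$
and $\|f\|_A^2\le2A_\theta(f)+C\mathbb E_n|f|^2$. Consequently
$$\|f\|_A^2\le CA_\theta(f)\quad\text{if }\theta=\theta^{(0)}\text{ or }|\theta-\theta_0|\le c.\tag{8}$$

**Step 3: concentration.** By (T1) and (5), $\mathbb P_I[\ell|\epsilon|^2]\le C(N+t)$. Lemma 3 with $\xi=\epsilon$ therefore gives, for all $g\in\mathcal F$,
$$|\mathbb P_I[g^\top\epsilon]|\le Cr\|g\|_I.\tag{9}$$
By Cauchy–Schwarz, the observations outside $I$ contribute at most $\sqrt{\bar s/n}\,\|g\|_A$ to $\mathbb E_n[g^\top\epsilon]$. The same argument applies to the columns of $D_{\theta_0}$. Thus
$$|\mathbb E_n[g^\top\epsilon]|+|\mathbb E_n[g^\top D_{\theta_0}]-\mathbb E[g^\top G]|\le Cr\|g\|_A.\tag{10}$$

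Next take $\xi=\epsilon\epsilon^\top u\,\mathbf 1\{W\le\tau\}$ and $\sigma^2=C\tau^2$. Then $\mathbb P_I[(g^\top\xi)^2]\le C\tau^2\|g\|_I^2$, and (T1) gives $(\mathbb P_I+\mathbb E)[\ell|\xi|^2]\le C(N\tau^{4-q}+\tau^2t)$. Truncation changes the mean by at most $C\tau^{2-q}\|g\|_\alpha$. By (5),
$$\frac{N\tau^{4-q}+\tau^2(t+\bar s)}n+\tau^{4-2q}\le\frac{Cn^{-\eta/2}(t+\bar s)}N\le C\delta^2.$$
Lemma 3 therefore yields
$$\big|\mathbb P_I[g^\top\epsilon\epsilon^\top u]-\mathbb E[g^\top Vu]\big|\le C\delta\|g\|_I.\tag{11}$$

**Step 4: an almost optimal instrument that ignores the outliers.** Put $f=u(1-h)$. Apply (11) to $g=uh$, and use $h^2\le h$ and Lemma 2. This gives $\|uh\|_I^2\le C\delta^2+C\delta\|uh\|_I$, so
$$\|uh\|_I\le C\delta.\tag{12}$$
Since $f$ vanishes at the observations outside $I$, (11), (12) and $VF=G$ imply
$$A_{\theta_0}(g,f)=\mathbb P_I[g^\top\epsilon\epsilon^\top(u-uh)]+\alpha\langle g,f\rangle=\mathbb E[g^\top Gv]+O(\delta\|g\|_A).$$
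Also $\mathbb E[f^\top G]=v^\top\Omega+O(\delta)$. Taking $g=f$ gives $\|f\|_A\le C$ and $\|f\|_A^2=v^\top\Omega v+O(\delta)$. By (7), (10) and the Lipschitz property of $D_\theta$, whenever $\theta$ and $\theta'$ are within $O(r)$ of $\theta_0$,
$$|A_{\theta'}(g,f)-\mathbb E_n[g^\top D_\theta v]|\le C\delta\|g\|_A\qquad\text{for all }g.\tag{13}$$

**Step 5: a preliminary rate.** By (8) and (10), $J(\theta_0;\tilde\theta)\le Cr^2$ if $\tilde\theta=\theta^{(0)}$ or $|\tilde\theta-\theta_0|\le c$. Lemma 4 and induction show that every $\theta^{(k)}$ with $k\ge1$ lies within $Cr$ of $\theta_0$. So does the continuously updated estimate, because $J(\hat\theta;\hat\theta)\le J(\theta_0;\theta_0)$. In each case the minimized objective is at most $Cr^2$.

**Step 6: the expansion.** Let $\tilde\theta=\theta^{(k-1)}$, or $\tilde\theta=\hat\theta$ under continuous updating. Let $\hat g$ attain the first supremum in (2) at $(\hat\theta;\tilde\theta)$. Then
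$$A_{\tilde\theta}(\hat g,f)=\mathbb E_n[f^\top\rho_{\hat\theta}],\qquad\|\hat g\|_A^2\le CA_{\tilde\theta}(\hat g)=CJ(\hat\theta;\tilde\theta)\le Cr^2.$$
The estimate is interior. For the $k$-step estimate, the first-order condition is $\mathbb E_n[\hat g^\top D_{\hat\theta}]=0$. Under continuous updating it is
$$\mathbb E_n[\hat g^\top D_{\hat\theta}]=\mathbb E_n[(\hat g^\top\rho_{\hat\theta})\,\hat g^\top D_{\hat\theta}],$$
and the right side is $O(r^2)$ by Cauchy–Schwarz. In both cases (13) gives $\mathbb E_n[f^\top\rho_{\hat\theta}]=O(r\delta)$.

On the other hand, Taylor expansion together with (9), (10) and (12) gives
$$\mathbb E_n[f^\top\rho_{\hat\theta}]=\mathbb P_I[u^\top\epsilon]+v^\top\Omega(\hat\theta-\theta_0)+O(r\delta).$$
Restore the at most $s$ replaced clean terms, and apply Bernstein's inequality to $(u-Fv)^\top\epsilon\,\mathbf 1\{W\le\tau\}$. We obtain
$$|\mathbb P_I[u^\top\epsilon]+v^\top\Omega L_n|\le C\big(\tau(s+t)/n+\tau^{1-q}+\delta\sqrt{t/n}\big)\le Cr\delta.$$
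The last step uses (5) and $r\delta\ge\sqrt{(s+t/\log n)/n}$. This proves the expansion.

Finally, (13) gives $(v^\top\Omega_nv)^{1/2}=A_{\hat\theta}(f)^{1/2}+O(\delta)$, and (7) gives $A_{\hat\theta}(f)=v^\top\Omega v+O(\delta)$. Polarization completes the proof. ∎

### Proof of Theorem 2

The summands of $L_n$ are bounded by $C\tau=o(\sqrt{n/t})$, have mean $O(\tau^{1-q})=o(n^{-1/2})$, and have covariance tending to $\Omega^{-1}$. Hence, for every real $\lambda$,
$$t^{-1}\log\mathbb E\exp(\lambda\sqrt{nt}\,\beta^\top L_n)\to\lambda^2\sigma_\beta^2/2.$$
The Gärtner–Ellis theorem gives (3) with $L_n$ in place of $\hat\theta-\theta_0$.

Apply Theorem 1 at level $Kt$, for any fixed $K$. Then $\delta\to0$ and
$$nr^2\delta^2/t=(1/t+K/N)(s+Kt/\log n+\kappa_n)\to0.$$
Outside an event of probability $Ce^{-Kt}$, the remainder is therefore $o(\sqrt{t/n})$ and $\Omega_n-\Omega=o(1)$. Since $K$ is arbitrary, (3) follows. So does the Wald statement, because the normal critical value is $(1+o(1))\sqrt{2t}$.

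Now let $s=0$. Theorem 1 with fixed, arbitrarily large $t$ gives $\hat\theta-\theta_0=L_n+o_p(n^{-1/2})$, and hence the limit law. Together with Bernstein's inequality it also gives
$$\Pr(\sqrt n|\hat\theta-\theta_0|>C\sqrt t)\le Ce^{-t},\qquad1\le t\le cN\log n.$$
Since $\Theta$ is bounded and $n^{-cN}$ decays faster than every power of $n$, all powers of $\sqrt n|\hat\theta-\theta_0|$ are uniformly integrable. ∎

### Proof of Lemma 1

Under any $Q_n$ in the definition, $L_n$ has mean $\theta_n-\theta_0+o(\sqrt{t/n})$ and variance $O(1/n)$. Cauchy–Schwarz gives $Q_n^n(\mathcal E)\le e^{O(t)}P^n(\mathcal E)^{1/2}$. The exceptional events in the preceding proof are therefore negligible for large $K$, so VMM is locally consistent.

For the lower bound, fix $x'>x$ and put $\theta_n=\theta_0+x'\sqrt{t/n}\,\Omega^{-1}\beta/\sigma_\beta^2$. Let $\epsilon_K$ be $\epsilon\mathbf 1\{|\epsilon|\le K\}$, centered conditionally on $Z$. For large $K$ and $n$,
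$$\frac{dQ_n}{dP}=1-\epsilon_K^\top\,\mathbb E[\rho_{\theta_n}\epsilon_K^\top\mid Z]^{-1}\,\mathbb E[\rho_{\theta_n}\mid Z]$$
defines an admissible law satisfying (1) at $\theta_n$. Letting $n\to\infty$ and then $K\to\infty$, we have $n\,\mathrm{KL}(Q_n,P)/t\to x'^2/(2\sigma_\beta^2)$. Under $Q_n$, the event in (3) has probability tending to one. Apply (T4) and let $x'\downarrow x$. ∎

### Proof of Theorem 3

The first case is Theorem 2. For the second, we plant enough outliers to steer the weights, and shift the data where the weights are large.

Fix a smooth $\omega:\mathbb R^d\to(0,1]$, choose $j=j_n$ with $N\ll j\ll t/\log n$, and put
$$y=\sqrt{n/j},\qquad\mu(z)=2x\sqrt{t/n}\;\omega(z)\,\mathbb E\omega/\mathbb E\omega^2.$$
Let $Q_n$ be obtained from $P$ by adding $\mu(Z)+\zeta$ to $Y$. Given $Z$, and independently of $Y$, the variable $\zeta$ equals each of $\pm y$ with probability $(1/\omega(Z)-1)/(2y^2)$, and is zero otherwise. Under $Q_n$, the conditional mean of $Y$ is $\mu$, its conditional variance is $1/\omega$, and its conditional fourth moment is $O(n/j)$.

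Shifting the Student law by $a$ gives divergence at most $C_0\log(1+a^2)$, for an absolute constant $C_0$. Indeed, the divergence is $O(a^2)$ by Taylor expansion and $O(1+\log(1+a^2))$ by the form of the density. Convexity of the divergence yields
$$n\,\mathrm{KL}(Q_n,P)\le4C_0x^2t\,(\mathbb E\omega)^2/\mathbb E\omega^2+O(j\log n).\tag{14}$$

We now work under $Q_n$, with constants depending on $\omega$. For scalar $\xi$, a second moment calculation gives
$$\sup_{\|g\|_\alpha\le1}|(\mathbb E_n-\mathbb E)[g\xi]|=O_p\big(\sqrt{\mathbb E[\ell\xi^2]/n}\big).\tag{15}$$
Apply (6) to $1$ and to $\min(|Y-\theta|,1)$ for $\theta\in\{0,\theta^{(0)}\}$. As in Step 2, with probability tending to one,
$$c\,\mathbb E_ng^2\le\|g\|_\alpha^2\le CA_{\tilde\theta}(g)\qquad\text{for all }g,$$
provided $\tilde\theta=\theta^{(0)}$ or $\tilde\theta=o_p(1)$.

For such a prior estimate, define $\hat f$ by $A_{\tilde\theta}(\hat f,g)=\mathbb E_ng$ for all $g$. The next iterate is $\mathbb E_n[\hat fY]/\mathbb E_n\hat f$, clipped to $\Theta$. The last display gives $\|\hat f\|_\alpha\le C$. If $u$ approximates $\omega$ as in Lemma 2, then $\mathbb E_n\hat f\ge(\mathbb E_nu)^2/A_{\tilde\theta}(u)\ge c$ with probability tending to one. By (15), with $\hat f$ held fixed inside $\mathbb E$, the next iterate equals
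$$\frac{\mathbb E[\hat f\mu]+O_p(\sqrt{N/n})}{\mathbb E\hat f+o_p(1)}.\tag{16}$$
In particular, it is $o_p(1)$.

From the second step on we therefore have $\tilde\theta=o_p(1)$. Apply (15) to $1,u,uY,uY^2$. The largest of the resulting bounds is $O_p(\sqrt{N/j})=o_p(1)$. Uniformly in $g$,
$$A_{\tilde\theta}(\hat f-u,g)=\mathbb E[g(1-u/\omega)]+o_p(1)\|g\|_\alpha=o_p(1)\|g\|_\alpha.$$
Thus $\|\hat f-u\|_\alpha=o_p(1)$, and (16) gives $\sqrt{n/t}\,\theta^{(k)}\to2x$ in $Q_n$-probability.

By (T4) and (14), the limit inferior in the theorem is at least $-4C_0x^2(\mathbb E\omega)^2/\mathbb E\omega^2$. Concentrating $\omega$ near a point makes this arbitrarily close to zero. ∎

### Proof of Theorem 4

Take $\tau^2=C_1n/N$ and $t=N/C_1$, with $C_1$ large. By (T1), at most $c_1N/2$ of the $W_i$ exceed $\tau$, so Lemma 4 applies. Since $J(\hat\theta;\hat\theta)\le J(\theta_0;\theta_0)$, it suffices to show that $J(\theta_0;\theta_0)\le CN/n$.

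Let $\phi(x)=\max(2x-x^2,-B)$ for a large constant $B$. We first claim that, for some $\lambda>0$,
$$\mathbb E[e^{\lambda\phi(a^\top\epsilon)}\mid Z]\le1\qquad\text{for all }a\in\mathbb R^m.\tag{17}$$
We have $\phi(x)\le2x-\min(x^2,B/2)+2x^2/B$. If $c_0^2|a|^2\le B/2$, the conditional mean of $\phi(a^\top\epsilon)$ is therefore at most $-(c_0^3-C/B)|a|^2$. Otherwise, for $B\ge32$, we have $\phi(a^\top\epsilon)\le-B/4$ with conditional probability at least $c_0$, so the mean is at most $1-c_0B/4$. For large $B$, the mean is thus at most $-c\min(|a|^2,1)$. The second moment is at most $C\min(|a|^2,1)$. The inequality $e^y\le1+y+y^2$ for $y\le1$ now gives (17).

Every $f\in\mathcal F$ extends to $\mathbb T^d$ with real Fourier coefficients satisfying $\sum_j(1+|j|)^{2\nu}|f_j|^2\le C_2\|f\|^2$. Under $\pi$, let the coefficients be independent centered Gaussians with variances
$$v_j=C_2/\big(\lambda n\alpha(1+|j|)^{2\nu}\big).$$
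Under $\pi_f$, give them means $f_j$ and variances $\min(v_j,1/n)$. Since $\nu>d/2$,
$$\mathrm{KL}(\pi_f,\pi)\le\lambda n\alpha\|f\|^2+C\sum_j\log_+(nv_j)\le\lambda n\alpha\|f\|^2+CN,$$
and $\sum_j\min(v_j,1/n)\le CN/n$. The Fourier basis is uniformly bounded, so $g(Z_i)^\top\epsilon_i$ has variance at most $C|\epsilon_i|^2N/n$ under $\pi_f$. The integral of a maximum is at least the maximum of the integrals, and $-B\le\phi\le1$. Hence
$$\int\phi(g(Z_i)^\top\epsilon_i)\,d\pi_f\ge\phi(f(Z_i)^\top\epsilon_i)-\min(C|\epsilon_i|^2N/n,\,B+1).$$
By (T1), the subtracted terms sum to at most $CN$. Applying (T3) with (17), we obtain, with probability at least $1-2e^{-t}$,
$$\sum_{i=1}^n\phi(f(Z_i)^\top\epsilon_i)\le n\alpha\|f\|^2+CN\qquad\text{for all }f\in\mathcal F.$$
Corruption raises the left side by at most $(B+1)s\le CN$. Since $2x-x^2\le\phi(x)$, the first form of (2) gives $J(\theta_0;\theta_0)\le CN/n$. ∎
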